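# The √d-Query Threshold in Bandit Exp-Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Exp-concave losses, such as the logarithmic loss of portfolio selection, admit regret logarithmic in the horizon $T$ when each loss is revealed in full. A learner who sees only function values can imitate this by spending $d+1$ queries per round on a finite-difference gradient. With fewer queries it no longer knows the direction in which the loss is curved. How the regret depends on the number $k$ of queries in this range has remained undetermined.

We determine this dependence up to logarithmic factors. For $\alpha$-exp-concave losses chosen by an adaptive adversary, $4\le k\le d$ and $T\ge d^3$, the minimax regret over convex bodies in $\mathbb R^d$ is $\widetilde\Theta\big(\alpha^{-1}(d^2/k+d^{5/2}/k^2)\big)$. The upper bound needs no Lipschitz, smoothness or boundedness assumption. The lower bound already holds for bounded squared losses. Additional queries therefore reduce the regret quadratically until $k\approx\sqrt d$, and only linearly afterwards.

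## 1. Introduction

Exp-concavity is the standard route to fast rates in online learning without strong convexity. It covers portfolio selection (Cover, 1991), as well as least-squares and logistic regression on bounded domains. With full information, the regret for $\alpha$-exp-concave losses on any convex body in $\mathbb R^d$ is $O(\alpha^{-1}d\log T)$, with no further assumption (Hazan et al., 2007).

When losses can only be evaluated, the usual model is multi-point bandit feedback, in which the learner queries each loss at $k$ points (Agarwal et al., 2010). That work obtains logarithmic regret from two points for strongly convex losses. For exp-concave losses it uses $d+1$ points and assumes smoothness. The difference has a geometric cause. A strongly convex loss curves in every direction, whereas an exp-concave loss need only curve along its own gradient.

A learner with $k\ll d$ must therefore estimate both the slope of the loss and the direction of its curvature. This raises two questions. (1) How should $k$ values be combined to do both? (2) What is the smallest achievable regret as a function of $k$?

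For the first question we design two estimators. One decodes the gradient against a cover of the set of admissible gradients, and then projects the residual onto a random subspace. The other is a bounded test that either certifies curvature in the direction of the comparator or yields information about the comparator.

For the second question we combine these estimators in a Bayesian potential argument and construct a matching adversary. The minimax regret, in the worst case over convex bodies, is
$$
\widetilde\Theta\!\left(\frac1\alpha\Big(\frac{d^2}{k}+\frac{d^{5/2}}{k^2}\Big)\right),
$$
where $\widetilde\Theta$ hides powers of $\log(dT)$. The first term is the full-information regret divided by the observed fraction $k/d$ of the gradient. The second is the cost of unseen curvature, and it dominates for $k\ll\sqrt d$.

Our contributions are the following.

- We prove the upper bound for every convex body and every $4\le k\le d$, assuming exp-concavity alone (Theorem 4.2). In particular, it covers portfolios with arbitrary positive price relatives.
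- We prove the lower bound for every $k\le d$, using bounded squared losses (Theorem 4.3).
- We deduce that the regret summed over all queried points is smallest, up to logarithmic factors, exactly when $k\gtrsim\sqrt d$.

## 2. Related Work

**Multi-point feedback.** Agarwal et al. (2010) is the closest earlier work. The optimal dimension dependence for Euclidean Lipschitz convex losses was studied by Duchi et al. (2015) and Shamir (2017). Ye (2026) gives high-probability logarithmic regret for strongly convex losses. Saad and Blanchard (2023) obtain fast rates for exp-concave losses with limited advice, against the best of finitely many experts. Lin et al. (2025) compare averaging with orthogonal projection as ways of combining queries in offline optimization. Our slope estimator uses their projection estimator and its moment identities.

**Curvature from function values.** Suggala et al. (2024), Fokkema et al. (2024) and Bakhtiari et al. (2026) develop second-order methods for one-point feedback. In that model, regret of order $\sqrt T$ is unavoidable even under strong convexity (Shamir, 2013).

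**Proof techniques.** The upper bound follows the information-theoretic method of Russo and Van Roy (2016). It uses minimax duality as in Bubeck et al. (2015), and general potentials as in Lattimore and Szepesvári (2019). Our partition of the posterior is related to the outlier removal of Dunagan and Vempala (2004). The lower bound uses soft covering (Han and Verdú, 1993) and an adversary that pre-empts likely queries, an idea familiar from cryptography (Barak and Mahmoody, 2009).

We know of no published polylogarithmic regret bound for general exp-concave losses with fewer than $d+1$ queries. Our subject is the whole range between a constant number of queries and a full gradient.

## 3. Estimators: From Slope to Curvature

This section studies a single round in which the comparator is random. We give one estimator for the slope and one for the curvature, and then balance them.

### 3.1 Preliminaries and the Local Problem

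Let $K\subset\mathbb R^d$ be a convex body. A function $f:K\to\mathbb R$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. By scaling we take $\alpha=1$ in all proofs. At an interior point $x$ where $f$ is differentiable, concavity gives, for all $y\in K$,
$$
1+\langle\nabla f(x),x-y\rangle>0,\qquad f(x)-f(y)\le\log\big(1+\langle\nabla f(x),x-y\rangle\big).\tag{1}
$$
The logarithm separates into a slope term and a curvature term:
$$
\log(1+r)\le r-\tfrac14\varphi(r),\qquad \varphi(r)=\min\{r^2,|r|\},\quad r>-1.\tag{2}
$$

We write $\ell=\log(dT)$ and $\mathbb B$ for the Euclidean unit ball. The letters $c,C$ denote positive absolute constants that may change from line to line. In this section $4\le k\le d$ and $T\ge2$.

**Assumption 3.1.** The pair $(y,g)\in K\times\mathbb R^d$ is random, with arbitrary dependence. The point $y$ has a density, mean $\bar y$ and covariance $S$. Almost surely,

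1. $\|S^{-1/2}(y-\bar y)\|^2\le D:=C_1d\ell^2$, for an absolute constant $C_1\ge1$;
2. $r(x):=\langle g,x-\bar y\rangle>-1$ for all $x\in K$.

We measure the size of $g$ by
$$
\lambda=\lambda(g)=\mathbb E_{y'}\max\{-r(y'),0\}\in[0,1],
$$
where $y'$ has the law of $y$ and is independent of $g$. Let $\rho$ be the *log-concave projection* of the law of $y$, that is, the log-concave density maximizing $\mathbb E\log\rho(y)$. Let $\Sigma$ be the covariance of $\rho$.

The observation $O_\Sigma$ consists of $k-2$ independent directions $v_i\sim\mathcal N(0,\Sigma)$ and the values $\langle g,v_i\rangle$. The observation $O_S$ is defined likewise with covariance $S$. We value an observation $O$ by the mutual information $I(y;O)$ and by its *tilting gain*
$$
G(O)=\sup_{a}\ \mathbb E\Big[\langle a(O),y-\bar y\rangle-\log\int e^{\langle a(O),x-\bar y\rangle}\rho(x)\,dx\Big]\ge0,
$$
where $a$ ranges over bounded measurable maps into $\mathbb R^d$.

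The directions are used in blocks of size $q=\max\{1,\lfloor(k-2)/3\rfloor\}\ge k/7$. We call $q$ *large* if $q\ge C_2\ell^2$, for a sufficiently large constant $C_2$, and *small* otherwise. Two blocks are always available, and three are available when $q$ is large.

### 3.2 The Decoded Projection Estimator

Both estimators start by explaining as much of the gradient as possible with a dictionary. The following guarantee is standard in compressed sensing (Cohen et al., 2009).

**Lemma 3.2.** Let $q\ge100$. Let $\mathcal D$ be a union of at most $e^{q/100}$ affine subspaces of $\mathbb R^d$, each of dimension at most $q/100$. Fix $h\in\mathbb R^d$, let $U\in\mathbb R^{d\times q}$ be standard Gaussian, and let $\tilde h$ minimize $\|U^\top(h-a)\|$ over $a\in\mathcal D$. With probability at least $1-2e^{-q/50}$,
$$\|h-\tilde h\|\le3\,\mathrm{dist}(h,\mathcal D).$$

*Proof.* See Appendix B.1.

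With $h=\Sigma^{1/2}g$, the observation $O_\Sigma$ gives standard Gaussian measurements of $h$. If $q$ is large, one block decodes $\tilde h$ from a cover of the possible values of $h$. If $q$ is small, we set $\tilde h=0$. A fresh block $U$ then gives
$$
\hat h=\tilde h+\frac dq\,U(U^\top U)^{-1}U^\top(h-\tilde h).\tag{3}
$$
This is the projection estimator of Lin et al. (2025), rescaled and applied to a residual as in Hanzely et al. (2018). Let $a_0\ge1$ be the absolute constant of Fact A.3, and put
$$\theta=\frac{\ell^{2a_0}}q+\frac qd .$$

**Proposition 3.3.** Under Assumption 3.1, for $0<\eta\le cq/d$,
$$
\mathbb E\,r(y)\le\frac{G(O_\Sigma)}{\eta}+C\eta\,\frac dq\,\mathbb E\min\{\lambda^2,\theta\}+\frac CT .
$$

*Proof.* See Appendix B.2.

Queries help twice in this bound. Projection divides the variance by $q$, and decoding caps the squared residual at about $1/q$.

### 3.3 The Clipped Product Test

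The curvature term $\varphi(r(y))$ has to pay for that variance. The difficulty is that $g$ may be nearly orthogonal to $y-\bar y$ although it is large in typical directions. We show that such a dependence reveals information about $y$.

Now put $h=S^{1/2}g$ and $w=S^{-1/2}(y-\bar y)$, so that $r(y)=\langle h,w\rangle$. Obtain $\tilde h$ as before, using a sparse dictionary described in Appendix B.3. Two fresh blocks $U_1,U_2$ give, for a clipping level $\nu\ge1$,
$$
\hat r_i=\langle\tilde h,w\rangle+\|w\|^2\,\frac{\langle U_i^\top w,\,U_i^\top(h-\tilde h)\rangle}{\|U_i^\top w\|^2},
\qquad
\tau=\chi(\hat r_1)\,\chi(\hat r_2).\tag{4}
$$
Here $\chi(x)$ is $x/\nu$ clipped to $[-1,1]$. The errors of $\hat r_1$ and $\hat r_2$ are conditionally independent and symmetric, so $\tau$ has mean zero whenever $r(y)=0$.

**Proposition 3.4.** Under Assumption 3.1, there is a number $\beta$ with $cq/(d\ell^4)\le\beta\le q/d$ such that, for every $\nu\ge1$,
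$$
\mathbb E\,\varphi(r(y))\ge\frac c\nu\,\mathbb E\min\{\lambda^2,\beta\nu^2\}-\frac{C\nu}{\beta}\,I(y;O_S)-\frac{C\nu}{(dT)^{10}} .
$$

*Proof.* See Appendix B.3.

### 3.4 Balancing the Two Estimators

The variance in Proposition 3.3 and the curvature in Proposition 3.4 have the same form, so they can be made to cancel.

**Proposition 3.5.** Under Assumption 3.1,
$$
\mathbb E\log(1+r(y))\le\Lambda\big(G(O_\Sigma)+I(y;O_S)\big)+\frac CT,
\qquad
\Lambda=C\ell^{C}\Big(\frac dk+\frac{d^{3/2}}{k^2}\Big).
$$

*Proof.* Take $\nu=\sqrt{\theta/\beta}\ge1$ and $\eta=cq/(d\nu)$ with $c$ small, and insert Propositions 3.3 and 3.4 into (2). The terms containing $\min\{\lambda^2,\theta\}$ have a nonpositive sum. Since $\nu\le C\ell^{a_0+2}(1+\sqrt d/q)$, both $1/\eta$ and $C\nu/\beta$ are at most $\Lambda$. ∎

## 4. The Query–Regret Trade-off

We now extend the one-round inequality to the whole game and show that the resulting bound is tight.

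### 4.1 The Multi-Point Problem

In round $t$, the adversary chooses an $\alpha$-exp-concave loss $f_t$ on $K$, knowing the earlier rounds. The learner chooses $x_{t,1},\dots,x_{t,k}\in K$ from a distribution determined by its earlier points and observations. It then sees the $k$ values $f_t(x_{t,i})$. We use the expected regret of Agarwal et al. (2010):
$$
\mathrm{Reg}(K,k,T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{z\in K}\ \mathbb E\sum_{t=1}^T\Big(\frac1k\sum_{i=1}^kf_t(x_{t,i})-f_t(z)\Big).
$$

### 4.2 Upper Bound

By minimax duality we may assume that the comparator has a known prior. Its posterior can violate condition 1 of Assumption 3.1. We therefore use a potential that splits the posterior into a few cells on which the condition holds.

After an affine map, $\mathbb B\subset K\subset d\,\mathbb B$ by John's theorem. Let $Z$ be a maximal $T^{-2}$-separated subset of $(1-1/T)K$, so that $\log|Z|\le Cd\ell$. Put $\varepsilon=(dT)^{-3}$ and let $\xi$ be uniform on $\mathbb B$. For a density $\rho$ and a point $z\in\mathbb R^d$, define the score
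$$
s_\rho(z)=\mathbb E_\xi\log\big(\mathrm{vol}(\varepsilon\mathbb B)\,\rho(z+\varepsilon\xi)\big).
$$
Jensen's inequality gives $s_\rho\le0$. For a distribution $\pi$ on $Z$, let
$$
\psi(\pi)=\max_{\rho\text{ log-concave}}\mathbb E_\pi s_\rho(z)+\max_{\gamma\text{ Gaussian}}\mathbb E_\pi s_\gamma(z).
$$
Taking $\rho=\gamma=\mathcal N(0,dI)$ shows that $-\Delta/4\le\psi\le0$ for some $\Delta=Cd\ell$.

Let $J=\lceil\log T\rceil$, let $H$ be Shannon entropy, and define
$$
\Phi(\pi)=-H(\pi)+\max_{Z=Z_1\sqcup\dots\sqcup Z_{J+1}}\Big\{\sum_{j\le J}p_j\,\psi\big(\pi(\cdot\mid Z_j)\big)-\Delta\sum_{j\le J+1}j\,p_j\Big\},\qquad p_j=\pi(Z_j).\tag{5}
$$
Cells of mass zero contribute zero. The maximum lies in $[-5\Delta/4,-\Delta]$, so $\Phi$ varies by at most $Cd\ell$.

**Lemma 4.1.** Fix a maximizing partition in (5). Let $z\sim\pi$, let $\mathbf j$ be the index of its cell, and let $y=z+\varepsilon\xi$ with $\xi$ independent of everything else.

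1. $p_{J+1}\le1/T$.
2. For $j\le J$ with $p_j>0$, the law of $y$ given $\mathbf j=j$ satisfies condition 1 of Assumption 3.1.
3. For any observation $O$, with posterior $\pi_O$,
$$
\mathbb E\,\Phi(\pi_O)-\Phi(\pi)\ge I(\mathbf j;O)+\sum_{j\le J}p_j\big(G_j(O)+I_j(y;O)\big),
$$
where $G_j$ and $I_j$ are computed conditionally on $\mathbf j=j$.

*Proof.* See Appendix B.4.

The Bayesian learner plays near the posterior mean and picks a cell at random. It queries the direction toward that cell's mean, together with the directions of $O_\Sigma$ or $O_S$ for that cell.

**Theorem 4.2.** For every convex body $K\subset\mathbb R^d$, every $4\le k\le d$ and every $T\ge2$,
$$
\mathrm{Reg}(K,k,T)\le\frac{C\log^C(dT)}{\alpha}\Big(\frac{d^2}{k}+\frac{d^{5/2}}{k^2}\Big).
$$

*Proof.* See Appendix B.5.

### 4.3 Lower Bound

The adversary keeps each gradient almost orthogonal to the part of the comparator that the learner has not yet found. When the learner becomes likely to query a subspace well aligned with that part, the adversary treats the subspace as found. The domain is built from random vectors, so that admissible gradients look Gaussian through any $k$ queries.

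**Theorem 4.3.** There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and $1\le k\le d$, some symmetric convex body $K\subset\mathbb R^d$ satisfies
$$
\mathrm{Reg}(K,k,T)\ge\frac{c}{\alpha\log^2d}\Big(\frac{d^2}{k}+\frac{d^{5/2}}{k^2}\Big)\qquad\text{for all }T\ge d^3 .
$$
The adversary only uses squares of affine functions, with losses in $[0,1/(2\alpha)]$.

*Proof.* See Appendix B.6.

### 4.4 The √d Threshold

Theorems 4.2 and 4.3 give the following worst-case rates, for $\alpha=1$ and up to logarithmic factors.

| Queries per round | Regret | Regret summed over all $kT$ queries |
|---|---|---|
| $4\le k\le\sqrt d$ | $d^{5/2}/k^2$ | $d^{5/2}/k$ |
| $\sqrt d\le k\le d$ | $d^2/k$ | $d^2$ |

Below the threshold, enlarging the block lowers the regret even when every query is charged in full. Above it, the block size no longer affects that total.

The quadratic gain comes from decoding. By (1), exp-concavity itself confines the gradient to a polar body of $K$, and $k$ measurements locate it there to accuracy about $k^{-1/2}$ in the geometry of $\Sigma$. With $\tilde h=0$ in (3), we would have to take $\theta=1$, and the same argument would give only $d^{5/2}/k^{3/2}$.

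## 5. Conclusions

We determined the minimax regret of $k$-point bandit exp-concave optimization for $4\le k\le d$, up to logarithmic factors. The value of an additional query changes at $k\approx\sqrt d$, where the cost of unseen curvature stops dominating.

The results have several limits. The upper bound uses minimax duality and gives no efficient algorithm. It does not treat $k\in\{2,3\}$, and its power of $\log(dT)$ is not optimized. The lower bound uses an adaptive adversary, and we do not know whether its second term holds for oblivious ones.

# Appendix

## A. Cited Results

**Fact A.1** (Dümbgen et al., 2011). Let $y$ have a density supported in a convex body $K$. Then its log-concave projection $\rho$ exists, is supported in $K$, and has the same mean as $y$. Moreover, $\int F\rho\le\mathbb EF(y)$ for every convex $F$.

**Fact A.2** (Borell's lemma; see Brazitikos et al., 2014). Let $X$ be a centered affine function of a log-concave random vector, with variance $\sigma^2$. Then $\sigma\le C\,\mathbb E|X|$. If $\sigma\le c$, then $\log\mathbb Ee^X\le C\sigma^2$.

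**Fact A.3** (the $M$-estimate; Bizeul and Klartag, 2025). There is an absolute constant $a_0\ge1$ with the following property. Suppose that a convex body $K'\subset\mathbb R^d$, $d\ge2$, contains the support of a log-concave distribution with mean zero and identity covariance. Then its gauge satisfies
$$\mathbb E\|\Gamma\|_{K'}\le C\log^{a_0}d,\qquad\Gamma\sim\mathcal N(0,I_d).$$
This form follows from the case of uniform distributions by passing to Ball's body. That body is centered, has covariance comparable to $I_d$, and lies in $eK'$ (Brazitikos et al., 2014, Section 2.5).

**Fact A.4** (Donsker–Varadhan). For probability measures $\mathbb P,\mathbb Q$ and every $\mathbb P$-integrable $X$,
$$\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^X .$$

## B. Proofs

### B.1 Proof of Lemma 3.2

For each affine subspace $A$ in the union, $h-A$ spans a subspace of dimension at most $q/100+1\le q/16$. The singular values of a standard Gaussian $q\times n$ matrix with $n\le q$ lie within $\sqrt n+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$. Take $t=\sqrt q/4$ and apply a union bound. Except with probability $2e^{-q/50}$,
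$$
\tfrac12\sqrt q\,\|h-a\|\le\|U^\top(h-a)\|\le\tfrac32\sqrt q\,\|h-a\|\qquad\text{for all }a\in\mathcal D .
$$
Comparing $\tilde h$ with a point of $\mathcal D$ nearest to $h$ gives the claim. ∎

### B.2 Proof of Proposition 3.3

**Size of the gradient.** Let
$$\mathcal G=\{\Sigma^{1/2}g:\ \langle g,x-\bar y\rangle\ge-1\text{ for all }x\in K\}.$$
For any such $g$, the function $r$ has mean zero under both $\rho$ and the law of $y'$. Facts A.2 and A.1 give
$$
\|h\|\le C\int|r|\,\rho\le C\,\mathbb E_{y'}|r(y')|=2C\lambda .\tag{6}
$$
In particular $\mathcal G\subset C\mathbb B$.

**Size of the residual.** The support function of $-\mathcal G$ is the gauge of $\Sigma^{-1/2}(K-\bar y)$. By Fact A.3, $\mathcal G$ has Gaussian width at most $C\ell^{a_0}$. By Sudakov's inequality (Vershynin, 2018), every $\delta$-separated subset of $\mathcal G$ has at most $\exp(C\ell^{2a_0}/\delta^2)$ points.

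If $q$ is large, let $\mathcal D$ be a maximal $\delta$-separated subset containing $0$, with $\delta=C\ell^{a_0}/\sqrt q$ chosen so that $|\mathcal D|\le e^{q/100}$. Then $\mathrm{dist}(h,\mathcal D)\le\min\{\|h\|,\delta\}$. Lemma 3.2 and (6) give
$$
\mathbb E\big[\|h-\tilde h\|^2\mid g\big]\le C\min\{\lambda^2,\ell^{2a_0}/q\}+C(dT)^{-10}.\tag{7}
$$
If $q$ is small, then $\tilde h=0$ and $\ell^{2a_0}/q\ge1/C_2$, so (7) follows from (6).

**Tilting.** The projection in (3) has mean $(q/d)I$. Conditionally on $(y,g,\tilde h)$, the estimator $\hat h$ therefore has mean $h$ and
$$\mathbb E\|\hat h\|^2=\|h\|^2+(d/q-1)\|h-\tilde h\|^2 .$$
Since $\lambda\le1$, we have $\lambda^2\le(d/q)\min\{\lambda^2,q/d\}$. With (6) and (7), this yields
$$
\mathbb E\|\hat h\|^2\le C\frac dq\,\mathbb E\min\{\lambda^2,\theta\}+\frac CT .
$$

Take $a=\eta\Sigma^{-1/2}\hat h$ in the definition of $G$. Under $\rho$, the function $\langle a,x-\bar y\rangle$ has standard deviation $\eta\|\hat h\|\le C\eta d/q$, which is small enough for Fact A.2. Hence
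$$G(O_\Sigma)\ge\eta\,\mathbb E\,r(y)-C\eta^2\,\mathbb E\|\hat h\|^2 .$$
Rearranging proves the proposition. ∎

### B.3 Proof of Proposition 3.4

The vector $w$ is isotropic and satisfies $\|w\|^2\le D$. For fixed $h$ and $u>0$, put
$$
Q(u)=\mathbb E_{y'}\min\{r(y')^2/u^2,1\}.
$$
The function $Q$ is nonincreasing, and $u^2Q(u)$ is nondecreasing. If $h\ne0$, then $Q$ passes continuously from $1$ to $0$, because $y'$ has a density.

**Step 1: decoding.** We choose $\beta$, independently of $h$, and a level $\nu_*=\nu_*(h)$ with $Q(\nu_*)=\beta$. For $h=0$ we set $\nu_*=0$. We show that, for each fixed $h$, with probability at least $1-C(dT)^{-10}$,
$$
D\|h-\tilde h\|^2/q\le\nu_*^2 .\tag{8}
$$

If $q$ is small, take $\beta=1/D$ and $\nu_*=\sqrt D\|h\|$. Then $|r(y')|\le\nu_*$, so $Q(\nu_*)=1/D$. Inequality (8) holds with $\tilde h=0$.

If $q$ is large, draw $n=\lceil100D\ell\rceil$ independent copies $w_1,\dots,w_n$ of $w$, independently of everything else. Put $M=n^{-1}\sum_iw_iw_i^\top$. Let $s=\lfloor cq/\ell\rfloor$, with $c$ so small that $(n+1)^s\le e^{q/100}$, and let $\beta=s/(4n)$. A sufficiently large $C_2$ ensures $s\ge20\ell$.

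The dictionary $\mathcal D$ is the union of all spans of at most $s$ of the vectors $M^{-1}w_i$. If $M$ is singular, set $\mathcal D=\{0\}$. Two events hold with high probability:

- $M\succeq I/2$, except with probability $de^{-n/(8D)}$, by the matrix Chernoff bound (Tropp, 2012).
- $\sum_i\min\{\langle h,w_i\rangle^2/\nu_*^2,1\}\le s$, except with probability $e^{-s/2}$. This is the scalar Chernoff bound, since the sum has mean $s/4$.

On these events, at most $s$ indices have $|\langle h,w_i\rangle|\ge\nu_*$. The remaining indices satisfy $\sum\langle h,w_i\rangle^2\le s\nu_*^2$. We have
$$h=\frac1nM^{-1}\sum_i\langle h,w_i\rangle w_i,\qquad \Big\|\frac1nM^{-1}\sum_ib_iw_i\Big\|^2\le\frac{2\|b\|^2}n\quad\text{for all }b\in\mathbb R^n.$$
Therefore $\mathrm{dist}(h,\mathcal D)^2\le2s\nu_*^2/n$, which also holds trivially for $h=0$. Lemma 3.2 now gives (8).

In both cases $cq/(d\ell^4)\le\beta\le q/d$.

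**Step 2: moments of the test.** Fix $h$, $w$ and $\tilde h$, and write $r=\langle h,w\rangle$. Let $e$ be the component of $h-\tilde h$ orthogonal to $w$. Since $U_i^\top w$ and $U_i^\top e$ are independent,
$$
\hat r_i=r+\sigma t_i,\qquad\sigma=\|w\|\|e\|/\sqrt q,
$$
where $t_1,t_2$ are independent Student variables with $q$ degrees of freedom. Uniformly in $q\ge1$, their density is at least $c$ on $[-2,2]$, and $\Pr(|t_i|>x)\le C/x$. Under (8) we have $\sigma\le\nu_*$.

The function $F(r)=\mathbb E\chi(r+\sigma t_1)$ is odd, and
$$F'(r)=\nu^{-1}\Pr(|r+\sigma t_1|\le\nu)\in[0,1/\nu].$$
The density bound gives $F'(r)\ge c/\max\{\nu,\sigma\}$ for $|r|\le\frac12\max\{\nu,\sigma\}$. Since $\mathbb E\tau=F(r)^2$,
$$
c\min\Big\{\frac{r^2}{\max\{\nu,\sigma\}^2},1\Big\}\le\mathbb E\tau\le\min\Big\{\frac{r^2}{\nu^2},1\Big\}.\tag{9}
$$
The tail bound gives $\mathbb E\chi(\hat r_i)^2\le C\min\{(|r|+\sigma)/\nu,1\}$. Hence
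$$
\mathbb E\tau^2\le C\min\{(r^2+\sigma^2)/\nu^2,1\}.\tag{10}
$$

**Step 3: the independent case.** Let $\mathbb E_\otimes$ denote expectation when $y$ is replaced by an independent copy. Fix $h$ and $\tilde h$ satisfying (8), and put
$$\bar Q=Q(\max\{\nu,\nu_*\})=\min\{Q(\nu),\beta\}.$$
Averaging (9) and (10) over the copy gives, conditionally on $h$ and $\tilde h$,
$$
\mathbb E_\otimes\tau\ge c\bar Q,\qquad
\mathbb E_\otimes\tau^2\le C\min\{Q(\nu)+\nu_*^2/\nu^2,1\}\le C\bar Q/\beta .
$$
For the last inequality, $\bar Q=\beta$ when $\nu_*\ge\nu$. Otherwise $\bar Q=Q(\nu)\ge\beta\nu_*^2/\nu^2$.

The negative part of $r$ is at most $1\le\nu$, so $Q(\nu)\ge\lambda^2/\nu^2$. Take $\kappa=c\beta\le1$ with $c$ small, and average over $h$ and $\tilde h$. We obtain
$$
\mathbb E_\otimes[\tau-\kappa\tau^2]\ge c\,\mathbb E\min\{\lambda^2/\nu^2,\beta\}-C(dT)^{-10}.\tag{11}
$$

**Step 4: change of measure.** The test is a function of $y$, $O_S$ and the auxiliary sample. That sample does not change the mutual information. Apply Fact A.4 to $-\kappa\tau$, using $e^{-x}\le1-x+x^2$ for $|x|\le1$. Under the true joint law,
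$$\mathbb E\tau\ge\mathbb E_\otimes[\tau-\kappa\tau^2]-I(y;O_S)/\kappa .$$
For $\nu\ge1$ we have $\varphi(r)\ge\nu\min\{r^2/\nu^2,1\}$. The upper bound in (9) therefore gives $\mathbb E\varphi(r(y))\ge\nu\,\mathbb E\tau$. Combining this with (11) completes the proof. ∎

### B.4 Proof of Lemma 4.1

**Part 1.** For $j\le J$, merge all cells of index at least $j$ into cell $j$. The $\psi$ terms decrease by at most $(\Delta/4)\sum_{i\ge j}p_i$. The index penalty decreases by at least $\Delta\sum_{i>j}p_i$. Optimality forces $\sum_{i>j}p_i\le\frac14\sum_{i\ge j}p_i$. Thus $p_{J+1}\le4^{-J}\le1/T$.

**Part 2.** Let $m_j$ and $S_j$ be the conditional mean and covariance of $y$. Let $\rho_j$ and $\gamma_j=\mathcal N(m_j,S_j)$ be the maximizing densities for cell $j$.

Move a point $z\in Z_j$ of positive mass to cell $J+1$, keeping these densities for the rest of $Z_j$. The objective changes by at least
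$$\pi(z)\big(-s_{\rho_j}(z)-s_{\gamma_j}(z)-J\Delta\big).$$
By optimality this is nonpositive. All scores are nonpositive, and
$$s_{\gamma_j}(z)=s_{\gamma_j}(m_j)-\tfrac12\|S_j^{-1/2}(z-m_j)\|^2 .$$
Hence $\|S_j^{-1/2}(z-m_j)\|^2\le2J\Delta$.

Also $S_j\succeq\varepsilon^2I/(d+2)$, so $\|S_j^{-1/2}\varepsilon\xi\|^2\le d+2$. The triangle inequality gives condition 1.

**Part 3.** Evaluate (5) at $\pi_O$ using the same partition, the same Gaussians, and the log-concave densities proportional to $e^{\langle a_j(O),x-m_j\rangle}\rho_j(x)$. The index penalty and the Gaussian scores are unchanged in expectation. After taking the supremum over the maps $a_j$, the log-concave scores contribute $\sum_{j\le J}p_jG_j(O)$.

The entropy contributes $I(z;O)$. By the chain rule and data processing, this is at least $I(\mathbf j;O)+\sum_{j\le J}p_jI_j(y;O)$. ∎

### B.5 Proof of Theorem 4.2

**Step 1: a finite game.** Let $K_1=(1-1/T)K+\frac1{2T}\mathbb B$. Its points are at distance at least $1/(2T)$ from the boundary of $K$. By (1), every loss is $2T$-Lipschitz on $K_1$.

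Concavity of $e^{-f}$ gives $f((1-1/T)z)\le f(z)+2/T$. Restricting the comparator to $Z$ therefore costs at most $4$ in regret.

Restrict the learner to a fine finite grid in $K_1$, and let it see only finely rounded differences $f_t(x_{t,i})-f_t(x_{t,1})$. The precisions depend only on $d$ and $T$, and are fixed in Step 4. The learner now has finitely many pure strategies, and the payoff is bounded by $4dT^2$ in absolute value.

By the minimax theorem, it suffices to give a randomized strategy with the claimed expected regret for each finitely supported prior on pairs consisting of $z\in Z$ and a deterministic adversary.

**Step 2: an ideal process.** In each round, let $\pi$ be the posterior of $z$ and let $m$ be its mean. The learner selects a subspace $V$ of dimension at most $k-1$, with orthonormal basis $(v_i)$. Let $\xi'$ and $\zeta$ be fresh uniform points of $\mathbb B$, and put $x=m+\varepsilon\xi'$.

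For a small $\mu\le\varepsilon$, the learner queries the grid roundings of $x$ and of the points $x+\mu v_i$, repeating $x$ if needed. In the ideal process it receives the orthogonal projection onto $V$ of
$$g'=\nabla f(x)+\varepsilon\zeta .$$
The gradient exists almost surely. The learner does not record $\xi'$ or $\zeta$.

Define the affine function $R(u)=1+\frac12\langle g',m-u\rangle$, so that $R(m)=1$. On $K$, it differs from $1+\frac12\langle\nabla f(x),x-u\rangle\ge\frac12$ by at most $(T+d)\varepsilon$. Hence $\frac14\le R\le4dT$ on $K$.

Put $y=z+\varepsilon\xi$. Using (1), the inequality $\log(1+a)\le2\log(1+a/2)$, and the Lipschitz bound, the regret of the round is at most
$$2\log R(y)+C/T.\tag{12}$$

**Step 3: one round.** Take the partition of Lemma 4.1. For each $j\le J$ with $p_j>0$, define two experiments. Both include the direction $m_j-m$, which reveals $R(m_j)$. The first adds the $k-2$ directions of $O_\Sigma$ for cell $j$, and the second adds those of $O_S$. Call the observations $O_j$ and $O_j'$. Cells of mass zero get empty experiments.

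The learner chooses uniformly among the $2J$ experiments. Its directions are independent of $(z,R)$ given its record.

Conditionally on $\mathbf j=j$, the pair $(y,\nabla R/R(m_j))$ satisfies Assumption 3.1, with $1+r=R/R(m_j)$. Proposition 3.5 gives
$$
\mathbb E\Big[\log\frac{R(y)}{R(m_j)}\,\Big|\,\mathbf j=j\Big]\le\Lambda\big(G_j(O_j)+I_j(y;O_j')\big)+\frac CT .\tag{13}
$$
Applying Fact A.4 to the conditional and unconditional laws of $O_j$ gives
$$
p_j\,\mathbb E[\log R(m_j)\mid\mathbf j=j]\le I(\mathbf j;O_j)+p_j\big(\mathbb ER(m_j)-1\big).\tag{14}
$$
We have $\sum_{j\le J+1}p_jR(m_j)=R(m)=1$. The last terms in (14) therefore sum over $j\le J$ to at most $p_{J+1}\le1/T$. Cell $J+1$ contributes at most $\log(4dT)/T$ to $\mathbb E\log R(y)$.

Multiply (13) by $p_j$, add (14), and sum over $j\le J$. Part 3 of Lemma 4.1 yields
$$
\mathbb E\log R(y)\le2J\Lambda\big(\mathbb E\,\Phi(\pi^+)-\Phi(\pi)\big)+C\ell/T,
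$$
where $\pi^+$ is the next posterior. The potential differences telescope, and $\Phi$ varies by at most $Cd\ell$. By (12), the expected regret in the ideal process is at most $C\Lambda d\ell^2$.

**Step 4: simulation by function values.** For a unit vector $v$, put $\delta_v(x)=(f(x+\mu v)-f(x))/\mu$. Convexity gives
$$\delta_v(x-\mu v)\le\langle\nabla f(x),v\rangle\le\delta_v(x).$$
Shifting the uniform distribution on $\varepsilon\mathbb B$ by a vector $b$ changes it by at most $d\|b\|/\varepsilon$ in total variation. Since $|\delta_v|\le2T$ and $V$ is independent of $\xi'$,
$$\mathbb E\,|\delta_{v_i}(x)-\langle\nabla f(x),v_i\rangle|\le4Td\mu/\varepsilon .$$

Choose first $\mu$, and then the grid precisions, sufficiently small. The learner then computes the projection of $\nabla f(x)$ onto $V$ with arbitrarily small expected error, uniformly over priors. It adds the projection of $\varepsilon\zeta$ itself. By the same shift bound, the result can be coupled to equal the ideal observation except with probability $(dT)^{-4}$.

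The real and ideal processes thus agree throughout, except with probability $T(dT)^{-4}$. Their expected regrets differ by $O(1)$, which proves the theorem. ∎

### B.6 Proof of Theorem 4.3

Throughout, $d$ is sufficiently large and $\Pi_V$ denotes orthogonal projection onto $V$. For a unit vector $u$, $b\in[0,1]$ and $v\in[1/d,1]$, let
$$
\mathsf G_{u,b,v}=\mathcal N\big(bu,\ (1+d^{-2})I-(1-v)uu^\top\big).
$$
We first imitate these distributions using a finite set of vectors.

**Lemma B.1.** There are $a_1,\dots,a_N\in\mathbb R^d$, where $N=d^{C_3k}$ and $C_3\ge31$ is an absolute integer, with the following property. For each $(u,b,v)$ there is a random index $i$ such that:

1. $\|a_i\|\le3\sqrt d$ and $|\langle u,a_i\rangle|\le10\sqrt{\log d}$ almost surely;
2. for an independent standard Gaussian $\Gamma$, the projection of $a_i+\Gamma/d$ onto any subspace of dimension at most $k+1$ is within $d^{-10}$, in total variation, of the corresponding projection of $\mathsf G_{u,b,v}$.

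*Proof.* Draw the $a_i$ independently from $\mathcal N(0,I)$. Let $p(a)$ be the density of $\mathcal N(bu,I-(1-v)uu^\top)$ relative to $\mathcal N(0,I)$, multiplied by the indicator of the conditions in part 1. Then $p\le d^{51}$ and $1-d^{-20}\le\mathbb Ep(a_1)\le1$. Choose $i$ with probability proportional to $p(a_i)$.

Let $U$ have $n\le k+1$ orthonormal columns, and let $\phi$ be the density of $\mathcal N(0,d^{-2}I_n)$. The density of $U^\top(a_i+\Gamma/d)$ at $x$ is the empirical mean of
$$a\mapsto p(a)\,\phi(x-U^\top a),$$
divided by the empirical mean of $p$.

These functions, and $p$ itself, are bounded by $d^{52+k}$. Each is the exponential of a quadratic polynomial, restricted by two quadratic inequalities. As $(u,b,v,U,x)$ vary, they form a VC-subgraph class of dimension $O(d^2)$.

For a class of VC-subgraph dimension $\mathsf V$ bounded by $A$, the expected uniform deviation of empirical means is at most $CA\sqrt{\mathsf V/N}$ (van der Vaart and Wellner, 1996). Some choice of the $a_i$ therefore makes all deviations at most $Cd^{53+k}/\sqrt N$.

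Both projected laws put mass at most $e^{-cd}$ outside the ball of radius $4\sqrt d$, whose volume is at most $(8\sqrt d)^{k+1}$. Integrating the deviation over this ball, and adding the truncation error $O(d^{-20})$, proves part 2 when $C_3$ is large. ∎

**Step 1: the domain and parameters.** Put
$$\omega=2\sqrt{\log N},\qquad B=10\omega\sqrt d,\qquad L=64(k+\log d),$$
and define
$$
K=\{x:\ \|x\|\le2\sqrt d,\ \ |\langle a_i,x\rangle|\le\omega\|a_i\|\text{ for all }i\}.
$$
Draw the comparator $z\sim\mathcal N(0,I)$. Then $\Pr(z\notin K)\le2/N+e^{-cd}\le d^{-10}$.

We use two parameter settings:

- **(a)** $b=2/\omega$ and $v=1$, for any $k\le d$;
- **(b)** $b=\sqrt{L/d}$ and $v=b^2$, for $k\le\sqrt d$.

With $c_0=10^{-4}$, let
$$\iota=\frac{b^2L}{d}+\frac{2(1-v)^2L^2}{d^2},\qquad T_0=\Big\lfloor\frac{c_0d}{2\iota}\Big\rfloor .$$
The value $T_0$ has order $d^2\omega^2/L$ in (a) and $d^3/L^2$ in (b). In both cases $T_0\le d^3$. All losses after round $T_0$ are zero.

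**Step 2: a Gaussian adversary.** Fix a learner. The adversary maintains a subspace $W$, initially $\{0\}$, and writes $z'=z-\Pi_Wz$. Call a subspace $V$ *heavy* if
$$\|\Pi_{V+W}z\|^2-\|\Pi_Wz\|^2>L .$$
Let $\mathcal V$ be the law of the span of the learner's next $k$ points, given its history. The adversary repeatedly takes the first applicable step below, until it stops or has played $T_0$ rounds.

- **Stop.** If $\|z\|^2\notin[3d/4,4d]$ or $\|\Pi_Wz\|^2>d/4$, use zero losses from now on.
- **Enlarge.** If $\mathcal V(\text{heavy})>d^{-4}$, draw $V$ from $\mathcal V$ conditioned on being heavy, and replace $W$ by $W+V$. No round elapses.
- **Play.** Put $u=z'/\|z'\|$, draw $g\sim\mathsf G_{u,b,v}$, and use the loss
$$f(x)=\tfrac18\big(1-\langle g,x-\Pi_Wz\rangle/B\big)^2 .$$

Whenever a round is played, $d/2\le\|z'\|^2\le4d$. These losses need not be exp-concave; Step 5 repairs this.

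**Step 3: the information revealed.** Form a transcript containing the type of each step, each enlarging subspace, and each new value of $\Pi_Wz$. For a played round, it also contains the learner's points and $\Pi_{V+W}g$, where $V$ is their span. This determines everything the learner sees. Let $\mathbb P$ be the joint law of $z$ and the transcript.

Define a reference law $\mathbb Q$ with the same law for $z$ and the same learner, but with these changes:

- Step types are drawn independently, with probability $d^{-4}$ each for Stop and Enlarge.
- Enlarging subspaces are drawn from $\mathcal V$ without conditioning.
- Each $g$ is drawn from $\mathcal N(0,(1+d^{-2})I)$.

Under $\mathbb Q$, the transcript depends on $z$ only through the successive projections $\Pi_Wz$. Given any initial part of the transcript, $z'$ is therefore standard Gaussian on $W^\perp$. It follows that $\exp(\|\Pi_Wz\|^2/4)\,2^{-\dim W/2}$ is a nonnegative martingale under $\mathbb Q$ that starts at $1$.

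In a played round, put $o=\|\Pi_{V+W}u\|^2/(1+d^{-2})$. The divergence between the two laws of $\Pi_{V+W}g$ equals
$$
\tfrac12\big[b^2o-(1-v)o-\log(1-(1-v)o)\big].
$$
If $V$ is not heavy, then $o\le2L/d$ and $(1-v)o\le1/2$, so this is at most $\iota$. Otherwise it is at most $2\log d$, and that case has probability at most $d^{-4}$.

In the chain rule for divergence, the type of each Play step adds at most $3d^{-4}$. Each Enlarge step adds at most $8\log d$, and a Stop step adds $4\log d$. If $n$ is the number of enlargements, then
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le8\log d\cdot\mathbb En+T_0\iota+5\log d\le8\log d\cdot\mathbb En+c_0d .
$$

Let $X$ be the final value of $\|\Pi_Wz\|^2$. Under $\mathbb P$, we have $n\le X/L$ and $\dim W\le kn$. Fact A.4, applied to the logarithm of the martingale, gives
$$
\tfrac14\mathbb EX\le\big(\tfrac k2\log2+8\log d\big)\mathbb En+c_0d\le\tfrac18\mathbb EX+c_0d .
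$$
Consequently,
$$\mathbb EX\le8c_0d,\qquad\mathrm{KL}(\mathbb P\|\mathbb Q)\le2c_0d.\tag{15}$$
By Markov's inequality, the adversary stops with probability at most $0.1$.

**Step 4: the regret per round.** Fix $t\le T_0$, and let $\bar x$ be the average of the learner's points in that round. Put $Y=\langle z',\bar x\rangle$ if the round is played, and $Y=0$ otherwise.

Under $\mathbb Q$, the variable $Y$ is conditionally a centered Gaussian with variance at most $4d$. Thus $\mathbb E_{\mathbb Q}e^{Y^2/(16d)}\le\sqrt2$. Fact A.4 and (15) give $\mathbb E_{\mathbb P}Y^2\le16d(2c_0d+1)$. Therefore
$$
\mathbb E\big[\mathbf 1_{\text{played}}|\langle u,\bar x\rangle|\big]\le0.1\sqrt d,
\qquad
\mathbb E\big[\mathbf 1_{\text{played}}\|z'\|\big]\ge0.6\sqrt d .
$$

Expand the loss, discard the learner's nonnegative quadratic term, and use $u\perp W$. Averaged over $g$, the regret in a played round is at least
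$$
\frac b{4B}\big(\|z'\|-\langle u,\bar x\rangle\big)-\frac{(b^2+v+d^{-2})\|z'\|^2}{8B^2}.
$$
The expected regret of round $t$ is thus at least
$$\frac{b}{80\omega}-\frac{b^2+v+d^{-2}}{200\omega^2}.$$

In setting (a), this is at least $1/(100\omega^2)$. The total regret is at least
$$\frac{cd^2}L\ge\frac{cd^2}{k\log d}.$$
In setting (b), it is at least $b/(160\omega)$. The total regret is at least
$$\frac{cd^{5/2}}{L^{3/2}\omega}\ge\frac{cd^{5/2}}{k^2\log^2d}.$$

**Step 5: admissible losses.** The actual adversary follows Step 2, but draws $g=a_i+\Gamma/d$ from Lemma B.1. It uses the zero loss in any round with $\|\Gamma\|>d/2$. If $z\notin K$, it uses zero losses throughout and takes the comparator to be $0$.

In every remaining played round, $|\langle g,x\rangle|\le4\omega\sqrt d$ for all $x\in K$. Also,
$$|\langle g,z'\rangle|\le2\sqrt d\,\big(10\sqrt{\log d}+\tfrac12\big)\le2\omega\sqrt d .$$
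Since $x-\Pi_Wz=x-z+z'$, we get $|\langle g,x-\Pi_Wz\rangle|\le B$ on $K$.

On $[-1,1]$, the function $F(t)=(1-t)^2/8$ satisfies $F'^2\le F''$ and takes values in $[0,1/2]$. Every loss is therefore $1$-exp-concave and bounded as claimed.

The learner's observations and the comparator's loss depend only on the projection of $g$ onto a subspace of dimension at most $k+1$. Given the past, that subspace is independent of $g$. By Lemma B.1, the Gaussian and actual games can be coupled to have equal regret except with probability $2d^{-7}$.

Per-round losses have second moments at most $C$ in both games. By Cauchy–Schwarz, the expected regrets differ by at most $CT_0d^{-7/2}=o(1)$.

Averaging over $z$ gives a fixed comparator and an adversary attaining the bounds of Step 4. Using setting (b) for $k\le\sqrt d$, and setting (a) otherwise, completes the proof. ∎
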